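\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Samp}{\mathbf{S}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\PLL}{\mathcal{L}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{Aone}{(A1)}
\newtheorem*{Atwo}{(A2)}

\begin{document}

\title{A Short Convergence Proof for\\ $l_0$ Sparse Inverse Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse precision matrices can be estimated by minimizing an $l_0$ penalized negative log-likelihood one entry at a time. Marjanovic and Hero proved that this algorithm converges to a local minimizer, assuming bounded iterates and a condition on thresholding ties. We give a short and elementary proof of their theorem. An entry that entered the support infinitely often would produce exactly the kind of tie that is excluded. The support therefore settles, and one convexity inequality does the rest. Only half of the tie condition is used. As a supplement, we show that both assumptions hold for almost every positive definite sample covariance.
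\end{abstract}

\section{Introduction}

In a Gaussian graphical model, conditional independence is encoded by the zeros of the inverse covariance matrix \cite{Dempster72}. A sparse graph can thus be fitted by minimizing a \textbf{P}enalized \textbf{L}og-\textbf{L}ikelihood (\textbf{PLL}) criterion. The usual $l_1$ penalty \cite{FHT08} gives a convex problem but shrinks the entries that it retains. To avoid this bias, Marjanovic and Hero \cite{MH15} used the $l_0$ penalty and designed a \textbf{C}oordinate \textbf{D}escent (\textbf{CD}) algorithm for it. Their main result \cite[Theorem 5]{MH15} is that, under two assumptions (A1) and (A2), the whole sequence of iterates converges to a local minimizer.

The proof in \cite{MH15}, the only one we know, is built around the discontinuous update map. Through five lemmas, five propositions and two auxiliary theorems, it shows that this map is closed along the iterates, that the steps tend to zero, that limit points are fixed points, and that fixed points are strict local minimizers. It then applies Ostrowski's theorem on the connectedness of limit sets.

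Other $l_0$ algorithms have been analyzed by first showing that the support becomes constant. This is done for iterative hard thresholding in \cite{Lu14} and for an inexact CD method in \cite{DHM21}. Both use a conservative step size, so that every change of support lowers the objective by a fixed amount. Exact coordinate minimization gives no such guarantee. The exact CD methods for regression in \cite{HM20} and for Bayesian networks in \cite{XKST24} are therefore stabilized with additional ``spacer'' steps. None of these results covers the algorithm of \cite{MH15}.

In this paper we borrow the support-first plan from these works. Our observation is that, for the unmodified algorithm, its first stage follows from (A2) by a single passage to the limit. The second stage is the classical argument for smooth cyclic minimization \cite[Proposition 2.7.1]{Bertsekas99}, which we give in full; see \cite{SK86} for cyclic fitting on a fixed graph. The resulting proof takes limits of continuous functions only. It needs no closedness of the update map, no analysis of fixed points and no connectedness theorem.

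Section \ref{notation} fixes notation. Section \ref{problem} states the $l_0$-PLL problem and a test for local minimality, and Section \ref{algorithm} recalls the algorithm. The convergence results are in Section \ref{convergence}, and Section \ref{conclusion} concludes. Appendix A collects routine identities, and Appendix B holds the proofs.

\section{Notation} \label{notation}

All matrices are real, symmetric and $p\times p$. An \emph{entry} is a pair $e=(i,j)$ with $i\le j$, and there are $N=p(p+1)/2$ of them. We write $x_e$ or $[\X]_e$ for the value of $\X$ at $e$. The \emph{support} of $\X$ is $\{e:x_e\neq0\}$. The matrix $\Z_e(\X,t)$ is obtained from $\X$ by replacing $x_{ij}$ and $x_{ji}$ with $t$. The symbols $\succ$ and $\succeq$ refer to the definite and semi-definite orders, $\|\cdot\|_F$ is the Frobenius norm, and $\Ind(\cdot)$ is the indicator function. Finally, $\|\X\|_0=\sum_{i,j=1}^p\Ind(x_{ij}\ne0)$, so an off-diagonal entry counts twice.

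\section{The $l_0$ Penalized Log-Likelihood Problem} \label{problem}

Fix $\lambda>0$ and a sample covariance $\Samp\succeq0$ with all $s_{ii}>0$. The matrix $\Samp$ may be singular. For $\X\succ0$ define:
\begin{align}
f(\X)&=-\log\det(\X)+\tr(\Samp\X), \nonumber\\
\PLL(\X)&=f(\X)+\lambda\|\X\|_0, \label{pll}
\end{align}
and let both be $+\infty$ otherwise. On the positive definite cone $f$ is smooth, with gradient $\nabla f(\X)=\Samp-\X^{-1}$. We abbreviate $[\nabla f(\X)]_e$ to $\nabla_ef(\X)$. Whenever $0\prec\X,\X'\preceq\alpha\Id$, we have (see Appendix A):
\begin{align}
f(\X')\ge f(\X)&+\tr\big(\nabla f(\X)(\X'-\X)\big) \nonumber\\
&+\frac{1}{2\alpha^2}\|\X'-\X\|_F^2. \label{convex}
\end{align}
In particular, $f$ is strictly convex.

The following theorem joins two known facts. The uniqueness goes back to Dempster \cite{Dempster72}. The local minimality is the analogue of Nikolova's result for least squares \cite[Proposition 2.3 and Theorem 3.2]{Nikolova13}.

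\begin{theorem} \label{local thm}
Let $E$ be a set of entries. At most one $\X\succ0$ satisfies:
\begin{equation}
x_e=0\ \text{ for }e\notin E,\qquad \nabla_ef(\X)=0\ \text{ for }e\in E. \label{likelihood}
\end{equation}
Such an $\X$ is a strict local minimizer of $\PLL(\cdot)$.
\end{theorem}

\textit{Proof.} See Appendix B.

\section{Algorithm Description} \label{algorithm}

Everything in this section is from \cite[Section IV]{MH15}.

\subsection{Element-wise Minimizers of $\PLL(\cdot)$}

Fix $\X\succ0$ and an entry $e$. The function $t\mapsto f(\Z_e(\X,t))$ has a unique minimizer $m_e(\X)$, whose closed form is verified in Appendix A. By strict convexity, when $\Z_e(\X,t)\succ0$:
\begin{equation}
t=m_e(\X)\iff\nabla_ef(\Z_e(\X,t))=0. \label{m}
\end{equation}
With the penalty included, the function to be minimized is:
\begin{equation}
\phi_{\X,e}(t)=\PLL(\Z_e(\X,t)). \nonumber
\end{equation}
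All non-zero $t$ carry the same penalty, so the minimizers of $\phi_{\X,e}$ lie in $\{0,m_e(\X)\}$. We say that $\X$ has a \emph{tie} at $e$ if there are two of them:
\begin{equation}
m_e(\X)\neq0\ \text{ and }\ \phi_{\X,e}(0)=\phi_{\X,e}(m_e(\X)). \label{tie}
\end{equation}
Ties occur only off the diagonal, since a positive definite matrix has no zero on its diagonal.

\subsection{The Coordinate Descent (CD) Algorithm}

Start from any $\X^0\succ0$ and visit the $N$ entries in any fixed cyclic order. If iteration $k$ visits $e$, set:
\begin{equation}
\X^{k+1}=\Z_e(\X^k,t),\quad\text{where $t$ minimizes }\phi_{\X^k,e}. \nonumber
\end{equation}
At a tie, take $t=0$ if $x_e^k=0$, and $t=m_e(\X^k)$ otherwise.

The iterates are positive definite and have two immediate properties:
\begin{gather}
d_k:=\PLL(\X^k)-\PLL(\X^{k+1})\ge0, \label{descent}\\
\nabla_ef(\X^{k+1})=0\ \text{ if $k$ visits $e$ and }x_e^{k+1}\ne0. \label{stationary}
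\end{gather}
The proof of the convergence theorem uses nothing else about the update rule.

\section{Convergence Analysis} \label{convergence}

\subsection{The Convergence Theorem}

The assumptions of \cite{MH15} are as follows.

\begin{Aone}
There is a finite $\alpha$ with $\X^k\preceq\alpha\Id$ for all large $k$.
\end{Aone}

\begin{Atwo}
Whenever iterations $k_1<k_2<\cdots$ all visit the same entry $e$, and $\X^{k_n}$ converges to a matrix with a tie at $e$:
\begin{itemize}
\item[(a)] if $x_e^{k_n}=0$ for all large $n$, then $x_e^{k_n+1}=0$ for all large $n$;
\item[(b)] if $x_e^{k_n}\neq0$ for all large $n$, then $x_e^{k_n+1}\neq0$ for all large $n$.
\end{itemize}
\end{Atwo}

\begin{remark}
In \cite{MH15}, (A2) is written in terms of the limit of the single entry $x_e^{k_n}$, with the convention \cite[Remark 3]{MH15} that such limits stand for limits of matrices. We have spelled this convention out. Without it the condition would apply to more subsequences, and so would still imply ours.
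\end{remark}

The next theorem contains \cite[Theorem 5]{MH15}.

\begin{theorem} \label{main thm}
Under (A1) and (A2)(a), the support of $\X^k$ is eventually constant, and $\X^k$ converges to a strict local minimizer of $\PLL(\cdot)$.
\end{theorem}

\textit{Proof.} See Appendix B.

\vspace{1mm}

The idea is as follows. When a zero entry becomes non-zero, the penalty rises by $2\lambda$, so $f$ falls by exactly $2\lambda+d_k$. Since $d_k\to0$, infinitely many such steps would accumulate at a step where $f$ falls by exactly $2\lambda$, and that is a tie. Steps in the opposite direction need no analysis, because a finite set cannot shrink forever. Once the support is constant, every limit point solves the same system (\ref{likelihood}).

\subsection{Fixed Points and the Assumptions}

The results of this subsection are supplements, and Theorem \ref{main thm} does not depend on them.

\begin{remark}
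The hypotheses of Theorem \ref{main thm} are also necessary. Suppose $\X^k\to\X^\bullet\succ0$. Then (A1) is clear. If an entry $e$ changes from zero to non-zero infinitely often, then $x_e^\bullet=0$ and, by (\ref{stationary}), $\nabla_ef(\X^\bullet)=0$. Hence $m_e(\X^\bullet)=0$ and there is no tie at $e$. So (A2)(a) holds. Part (b) then holds too, because the support is eventually constant.
\end{remark}

\begin{proposition} \label{limit prop}
Assume (A1). If iterations $k_1<k_2<\cdots$ visit $e$ and $(\X^{k_n},\X^{k_n+1})\to(\A,\B)$, then both $a_e$ and $b_e$ minimize $\phi_{\A,e}$.
\end{proposition}

\textit{Proof.} See Appendix B.

\vspace{1mm}

The algorithm never moves an entry that is already a minimizer. Taking $\A=\B$ thus shows that the limit of a convergent run is a fixed point. By (\ref{stationary}), every fixed point satisfies (\ref{likelihood}) with $E$ its support, and so is a strict local minimizer. This recovers \cite[Theorems 3 and 4]{MH15} as well.

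It is noted in \cite[Remark 4]{MH15} that ties form a set of measure zero. This alone does not stop the iterates from accumulating on that set. The last theorem shows that, for almost all data, they do not. For a result in a similar spirit, on global minimizers in least squares, see \cite{Nikolova13}.

\begin{theorem} \label{generic thm}
Fix $\lambda>0$. For all $\Samp\succ0$ outside a set of Lebesgue measure zero, (A1) and (A2) hold for every starting point and every cyclic order.
\end{theorem}

\textit{Proof.} See Appendix B.

\vspace{1mm}

If $\Samp$ is formed from at least $p$ independent samples of a non-degenerate Gaussian with known mean, it is almost surely positive definite and has a Wishart density. For each fixed $\lambda$, the algorithm then converges to a strict local minimizer with probability one.

\section{Conclusion} \label{conclusion}

We have reduced the convergence theorem of \cite{MH15} to one limit argument, which fixes the support, and one convexity inequality, which identifies the limit. Assumption (A2)(b) is redundant, and the remaining assumptions are equivalent to convergence. They hold almost surely when there are at least as many samples as variables. We have not determined whether (A1) implies (A2) for every $\Samp$.

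\section*{Appendix A}

\textit{The convexity inequality.} Let $0\prec\W\preceq\alpha\Id$ have eigenvalues $\xi_1,\dots,\xi_p$. Writing a direction $\D$ as $[\tilde d_{ij}]$ in an orthonormal eigenbasis of $\W$, the second derivative of $f$ at $\W$ along $\D$ is:
\begin{equation}
\tr(\W^{-1}\D\W^{-1}\D)=\sum_{i,j}\frac{\tilde d_{ij}^{\,2}}{\xi_i\xi_j}\ge\frac{\|\D\|_F^2}{\alpha^2}. \nonumber
\end{equation}
Taylor's theorem on the segment from $\X$ to $\X'$ gives (\ref{convex}).

\vspace{1mm}

\textit{The closed form of $m_e(\X)$.} This computation only confirms that the update exists and is the one in \cite{MH15}. Put $\Y=\X^{-1}$, $\delta=t-x_e$ and $\Delta=y_{ii}y_{jj}-y_{ij}^2$, which is positive for $i\neq j$. The matrix determinant lemma gives $\det(\Z_e(\X,t))=q(\delta)\det(\X)$, where:
\begin{equation}
q(\delta)=
\begin{cases}
1+y_{ii}\delta & \text{if }i=j\\
1+2y_{ij}\delta-\Delta\delta^2 & \text{if }i\ne j.
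\end{cases} \nonumber
\end{equation}
The set $\{q>0\}$ is an interval containing $0$, so it is exactly where $\Z_e(\X,t)\succ0$.

For $i=j$, the stationarity equation is $q'=s_{ii}q$. Its solution has $q=y_{ii}/s_{ii}>0$ and gives:
\begin{equation}
m_e(\X)=x_{ii}+\frac1{s_{ii}}-\frac1{y_{ii}}. \nonumber
\end{equation}
For $i\neq j$, let $u=q'/2=y_{ij}-\Delta\delta$, so that $\Delta q=y_{ii}y_{jj}-u^2$. The stationarity equation $u=s_{ij}q$ becomes $s_{ij}u^2+\Delta u-s_{ij}y_{ii}y_{jj}=0$. Exactly one root has $q>0$, namely the one with the sign of $s_{ij}$. Hence $m_e(\X)=x_{ij}+(y_{ij}-u)/\Delta$ with:
\begin{equation}
u=\frac{\sqrt{\Delta^2+4s_{ij}^2y_{ii}y_{jj}}-\Delta}{2s_{ij}}, \nonumber
\end{equation}
read as $u=0$ when $s_{ij}=0$.

\section*{Appendix B}

\noindent\textbf{Proof of Theorem \ref{local thm}:} Let $\X$ satisfy (\ref{likelihood}), and let $\X'\ne\X$ be positive definite and vanish outside $E$. The linear term in (\ref{convex}) is zero, so $f(\X')>f(\X)$. This gives uniqueness.

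Now let $\X'\neq\X$ be any matrix so close to $\X$ that $\X'\succ0$, its support contains that of $\X$, and $f(\X')>f(\X)-\lambda$. If the supports are equal, then so are the penalties, and $f(\X')>f(\X)$ as above. Otherwise the penalty of $\X'$ is larger by at least $\lambda$. Either way, $\PLL(\X')>\PLL(\X)$. \qed

\vspace{3mm}

\noindent\textbf{Proof of Theorem \ref{main thm}:}

\textit{Step 1: Compactness.} Enlarge $\alpha$ so that (A1) holds for all $k$. The trace and penalty terms are non-negative, so $-\log\det(\X^k)\le\PLL(\X^k)\le\PLL(\X^0)$. The iterates therefore lie in:
\begin{equation}
\mathcal{K}=\{\X:0\preceq\X\preceq\alpha\Id,\ \det(\X)\ge\exp(-\PLL(\X^0))\}. \nonumber
\end{equation}
This is a compact set of positive definite matrices, on which $f$ and $\nabla f$ are continuous. In particular, the non-increasing sequence $\PLL(\X^k)$ is bounded below, and so $d_k\to0$.

\vspace{1mm}

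\textit{Step 2: The support settles.} Suppose that some entry $e$, necessarily off-diagonal, changes from zero to non-zero at infinitely many iterations $k_n$. By (\ref{descent}) and (\ref{stationary}):
\begin{equation}
\nabla_ef(\X^{k_n+1})=0,\quad f(\X^{k_n})-f(\X^{k_n+1})=2\lambda+d_{k_n}. \nonumber
\end{equation}
Pass to a subsequence with $(\X^{k_n},\X^{k_n+1})\to(\A,\B)\in\mathcal{K}^2$. Then $\A$ and $\B$ agree outside $e$, and:
\begin{equation}
a_e=0,\qquad\nabla_ef(\B)=0,\qquad f(\A)-f(\B)=2\lambda. \nonumber
\end{equation}
By (\ref{m}), the second equation says that $b_e=m_e(\A)$. The third gives $b_e\neq0$ and then $\PLL(\A)=\PLL(\B)$. So $\A$ has a tie at $e$, which contradicts (A2)(a).

From some iteration on, the support can therefore only shrink. Hence it is eventually a fixed set $E$.

\vspace{1mm}

\textit{Step 3: There is only one limit point.} Let $k$ be large. If iteration $k$ visits an entry outside $E$, nothing changes. If it visits $e\in E$, then $\nabla_ef(\X^{k+1})=0$ and $d_k=f(\X^k)-f(\X^{k+1})$. In both cases (\ref{convex}), with $\X=\X^{k+1}$ and $\X'=\X^k$, has zero linear term and gives:
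\begin{equation}
\|\X^{k+1}-\X^k\|_F^2\le2\alpha^2d_k\to0. \label{steps}
\end{equation}
Let $\X^\bullet=\lim_n\X^{k_n}$ be any limit point. It vanishes outside $E$. For $e\in E$ and large $n$, the function $\nabla_ef$ vanishes at one of $\X^{k_n+1},\dots,\X^{k_n+N}$, and by (\ref{steps}) all of these tend to $\X^\bullet$. Thus $\X^\bullet$ satisfies (\ref{likelihood}). By Theorem \ref{local thm}, it is the only limit point and is a strict local minimizer. Since $\mathcal K$ is compact, $\X^k\to\X^\bullet$. \qed

\vspace{3mm}

The two remaining proofs concern only the supplements.

\vspace{2mm}

\noindent\textbf{Proof of Proposition \ref{limit prop}:} Step 1 used only (A1), so $\A,\B\succ0$ and $d_k\to0$. Fix $t$ with $\Z_e(\A,t)\succ0$. For $k=k_n$ and $\X\in\{\X^k,\X^{k+1}\}$:
\begin{equation}
\PLL(\X)\le\PLL(\X^{k+1})+d_k\le\PLL(\Z_e(\X^k,t))+d_k. \nonumber
\end{equation}
Cancel the penalties of the entries other than $e$. With $\lambda_e=\lambda$ on the diagonal and $\lambda_e=2\lambda$ off it, this leaves:
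\begin{equation}
f(\X)+\lambda_e\Ind(x_e\ne0)\le f(\Z_e(\X^k,t))+\lambda_e\Ind(t\ne0)+d_k. \nonumber
\end{equation}
The left side is lower semi-continuous in $\X$, and the right side converges as $n\to\infty$. Taking the limit and adding the penalties of the other entries of $\A$ shows that $\phi_{\A,e}(a_e)$ and $\phi_{\A,e}(b_e)$ are at most $\phi_{\A,e}(t)$. \qed

\vspace{3mm}

\noindent\textbf{Proof of Theorem \ref{generic thm}:} We use two standard facts. A real analytic function on a connected open subset of $\mathbb{R}^N$ either vanishes identically or has a null zero set \cite{Mityagin20}. A $C^1$ map from an open subset of $\mathbb{R}^N$ to $\mathbb{R}^N$ takes null sets to null sets \cite[Lemma 7.25]{Rudin87}.

Let $\sigma>0$ be the least eigenvalue of $\Samp$. The eigenvalues $\xi_i$ of $\X^k$ satisfy:
\begin{equation}
\sum_{i=1}^p(\sigma\xi_i-\log\xi_i)\le f(\X^k)\le\PLL(\X^0). \nonumber
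\end{equation}
Each summand is bounded below and tends to infinity with $\xi_i$, so (A1) holds.

Next, suppose that iterations $k_n$ visit $e_0$ and that $\X^{k_n}\to\A^0$, where $\A^0$ has a tie at $e_0$. We show that this puts $\Samp$ in a null set depending only on $p$ and $\lambda$. Outside that set, (A2) holds vacuously.

List the entries as $e_0,\dots,e_{N-1}$ in the order they are visited. Pass to a subsequence with $\X^{k_n+r}\to\A^r\in\mathcal{K}$ for $r=0,\dots,N$. Define a matrix $\W$ by $w_{e_r}=m_{e_r}(\A^r)$ for $r<N$, and write $\W_E$ for $\W$ with the entries outside $E$ set to zero.

Along $\A^0,\dots,\A^N$, the entry $e_r$ can change only between $\A^r$ and $\A^{r+1}$. By Proposition \ref{limit prop}, its values there lie in $\{0,w_{e_r}\}$. Thus every entry of every $\A^r$ is either zero or the corresponding entry of $\W$. Consequently:
\begin{equation}
\Z_{e_r}(\A^r,w_{e_r})=\W_{E_r},\qquad\Z_{e_0}(\A^0,0)=\W_{E'}, \nonumber
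\end{equation}
where $E_r$ and $E'$ are the supports of the left sides. These matrices are positive definite, the last one because of the tie, so the supports contain the diagonal. By (\ref{m}):
\begin{equation}
s_{e_r}=[(\W_{E_r})^{-1}]_{e_r},\qquad r=0,\dots,N-1. \label{F}
\end{equation}
Write (\ref{F}) as $\Samp=F(\W)$. The tie says that $f(\W_{E'})-f(\W_{E_0})=2\lambda$. Eliminating $s_{e_0}$ by (\ref{F}), this becomes $g(\W)=2\lambda$, where:
\begin{equation}
g(\W)=\log\frac{\det(\W_{E_0})}{\det(\W_{E'})}-2w_{e_0}[(\W_{E_0})^{-1}]_{e_0}. \nonumber
\end{equation}

Now regard $\W$ as a variable in $\mathbb{R}^N$. The maps $F$ and $g$ are determined by the list of entries and the sets $E',E_0,\dots,E_{N-1}$, for which there are finitely many choices. Both maps are real analytic on the convex open set where $\W_{E'}$ and all $\W_{E_r}$ are positive definite. This set contains $\Id$, and $g(\Id)=0\neq2\lambda$ because $e_0$ is off-diagonal. So $\{g=2\lambda\}$ is null, and so is its image under $F$. The matrix $\Samp$ lies in the finite union of these images. \qed

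\end{document}
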